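# Hidden Model Collapse Under Overparametrization: Mixing Delays but Does Not Prevent Collapse in Fine-Tuned Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing real labels with synthetic ones prevents model collapse in overparametrized linear regression, and for the minimum-norm interpolator the best real-data weight is the reciprocal of the golden ratio. We show that both conclusions fail for neural networks when each generation is fine-tuned from its predecessor. The fitted values remain stable, but the parameters diffuse along the set of interpolators, where real labels cannot correct them. For every smooth architecture, we derive this diffusion in the small-noise limit and obtain a risk formula. It consists of the golden-ratio variance and a new term, linear in the number of generations, whose coefficient is an explicit curvature. The curvature is zero for linear models and positive at almost every parameter of a wide multilayer perceptron of any depth. For every architecture, the weight that slows the degradation most lies between $1/2$ and $0.568$. We determine the final outcome in two model classes. A two-layer linear network that starts at the truth ends up worse than an interpolator trained from scratch, at every noise level and every mixing weight. A quadratic network can have arbitrarily large long-run risk. With fixed, noiseless real labels, an arbitrarily small synthetic share causes collapse, while restarting from a fixed checkpoint prevents it.

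## 1 Introduction

Models trained on the outputs of earlier models can deteriorate from one generation to the next. This is known as *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024), and the standard remedy is to mix real data into every round. Garg, Bhattacharya and Sur (2025) proved that the remedy works in overparametrized linear regression, and named more complex architectures as an open challenge. This paper takes up that challenge through two questions. Does mixing prevent collapse in overparametrized neural networks? If it does not, what does the mixing ratio control?

The existing guarantees rely on identifiability or on linearity. Bertrand et al. (2024) prove stability of iterated fine-tuning when the log-likelihood is strongly concave at its maximizer. Accumulating data keeps the error bounded in regular parametric models (Gerstgrasser et al., 2024; Dey and Donoho, 2024). Recent work treats Gaussian estimation with vanishing real data (Turgeman and Tirer, 2026) and interacting M-estimators (Wu et al., 2026). He et al. (2025) discovered the golden-ratio weight in low dimensions, and Garg et al. (2025) established it for the min-$\ell_2$-norm interpolator. Known failures in the presence of real data use a mismatched synthetic distribution (Dohmatob et al., 2025) or specially constructed model families (Barzilai and Shamir, 2025). These results do not describe what a nonlinear model does in the directions that its training set leaves undetermined.

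We keep the data scheme of Garg et al. (2025). The covariates are fixed, and each generation interpolates a mixture of fresh real labels, with weight $w$, and synthetic labels, with weight $1-w$. We allow any smooth architecture and, like Bertrand et al. (2024), start each generation from the previous parameters. For a linear model this reproduces the minimum-norm scheme. For a network, fitting a sequence of labels that returns to its starting point need not return the parameters to theirs, and these displacements accumulate. Our contributions are the following.

(i) **Quantifying the generalization error for all smooth architectures.** For label noise of variance $\sigma^2$, we identify a term of order $t\sigma^4$ in the risk after $t$ generations (Theorem 3.1). On the time scale $\sigma^{-4}$, the parameters converge to a diffusion on the set of interpolators (Theorem 3.3), and they do not settle back near the truth (Theorem 3.4). The effect is present at almost every parameter of a deep network with a wide last hidden layer (Proposition 3.1).

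(ii) **Characterizing the optimal mixing ratio.** The golden ratio is optimal only over short horizons. As the horizon grows, the optimal weight decreases to a value in $(1/2,w^\circ]$, where $w^\circ\approx0.568$ does not depend on the architecture (Theorem 3.2).

(iii) **Proving complete collapse.** Two-layer linear networks lose everything they knew outside the span of the covariates, for every $w$ and $\sigma$ (Theorem 3.5). Quadratic networks trained from scratch can have arbitrarily large long-run risk (Theorem 3.6).

The underlying geometry has precedents. Shamir and Yomdin (1988) used Lie brackets to decide when pseudoinverse control of a robot arm is repeatable. Brackets of gradients determine when gradient flow is mirror descent (Li et al., 2022b) and which quantities it conserves (Marcotte et al., 2023). Dherin (2023) suggested that they are related to forgetting, and Kwapong (2026) tests this empirically. Noisy gradient descent also moves along the zero-loss set (Blanc et al., 2020; Li et al., 2022a; Shalova et al., 2024). There the noise enters at every small step, whereas here each generation is trained deterministically to convergence.

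**Paper Structure.** Section 2 describes the training scheme. Section 3 states the general results and applies them to three model classes. Section 4 treats fixed real labels and restarts, and Section 5 discusses limitations. All proofs are in the supplementary material.

## 2 Problem Setup

Let $f_\theta:\mathbb R^d\to\mathbb R^m$ be a model with parameter $\theta\in\mathbb R^p$. Fix covariates $x_1,\dots,x_N$ and stack the outputs on them into $F(\theta)\in\mathbb R^n$, where $n=Nm<p$. The true parameter is $\theta_\star$, and $y_\star=F(\theta_\star)$. Write
$$J=DF,\qquad K=JJ^\top,\qquad \mathcal O=\{\theta:K(\theta)\succ0\},\qquad \mathcal M=\{\theta\in\mathcal O:F(\theta)=y_\star\}.$$
Thus $K$ is the tangent kernel matrix and $\mathcal M$ is a manifold of interpolators, of dimension $p-n$.

To fit labels $y$, we run one of two flows to convergence:
$$\text{(GF)}\quad\dot\theta=J(\theta)^\top\big(y-F(\theta)\big),\qquad\qquad\text{(MN)}\quad\dot\theta=J(\theta)^\dagger\big(y-F(\theta)\big).\tag{2.1}$$
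The first is gradient flow on the squared loss. The second, defined on $\mathcal O$, continuously applies the min-$\ell_2$-norm update to the linearized model. We write $\mathrm{FT}(\theta,y)$ for the result of fine-tuning from $\theta$.

> **Algorithm 1: Iterative fine-tuning on real and synthetic labels**
>
> **Input:** initial parameter $\theta_0$ and mixing weight $w\in(0,1]$. For $t\ge1$:
> 1. Draw real labels $y_t=y_\star+\varepsilon_t$.
> 2. Draw synthetic labels $\tilde y_t=F(\theta_{t-1})+\tilde\varepsilon_t$.
> 3. Set $\theta_t=\mathrm{FT}\big(\theta_{t-1},\,wy_t+(1-w)\tilde y_t\big)$.

If $F(\theta)=X\theta$ and $\theta_0$ lies in the row space of $X$, both flows give $\theta_t=X^\dagger(wy_t+(1-w)\tilde y_t)$. This is the estimator of Garg et al. (2025).

**Assumption 2.1.**

(i) The map $(\theta,x)\mapsto f_\theta(x)$ is $C^\infty$, the map $F$ is onto $\mathbb R^n$, and $\theta_\star\in\mathcal O$. The test covariate $x_0$ has bounded support.

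(ii) The noises $\varepsilon_t,\tilde\varepsilon_t$ are independent $N(0,\sigma^2I_n)$ vectors. They are independent of $\theta_0$, and $F(\theta_0)$ has moments of all orders.

(iii) The rule $\mathrm{FT}$ is measurable. It returns the limit of the chosen flow whenever that flow converges to an interpolator of $y$, and an arbitrary interpolator of $y$ otherwise.

Interpolation gives, for every architecture,
$$F(\theta_t)-y_\star=(1-w)\big(F(\theta_{t-1})-y_\star\big)+w\varepsilon_t+(1-w)\tilde\varepsilon_t.\tag{2.2}$$
Hence each fitted value has limiting mean squared error $\sigma^2c(w)$, where
$$\nu(w)=w^2+(1-w)^2,\qquad c(w)=\frac{\nu(w)}{w(2-w)}.$$
The function $c$ is minimized at $\varphi^{-1}$, with $\varphi$ the golden ratio. On the training covariates, every network therefore behaves exactly like the linear model. This is why we call the collapse *hidden*.

Our general results fix the architecture and let $\sigma\to0$. This is the large-sample regime, since averaging $k$ labels per covariate divides $\sigma^2$ by $k$. Following He et al. (2025), we speak of collapse when the error does not vanish in this limit.

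### 2.1 Risk

The risk of a parameter is
$$R(\theta)=\mathbb E_{x_0}\|f_\theta(x_0)-f_{\theta_\star}(x_0)\|^2.$$
Let $\Sigma=\mathbb E[D_\theta f(x_0)^\top D_\theta f(x_0)]$ at $\theta_\star$, and put $\|v\|_\Sigma^2=v^\top\Sigma v$. Then $R(\theta)=\|\theta-\theta_\star\|_\Sigma^2+O(\|\theta-\theta_\star\|^3)$. In two-sided estimates we use $R\wedge1$, because Assumption 2.1(iii) allows arbitrary behavior on rare events.

## 3 Main Results

We first introduce the geometric quantities that enter the risk. For $u,v\in\mathbb R^n$, define vector fields on $\mathcal O$ by
$$V_u(\theta)=J(\theta)^\dagger u,\qquad B(u,v)=[V_u,V_v]=(DV_v)V_u-(DV_u)V_v.$$
The field $V_u$ is the smallest parameter velocity that moves the fitted values with velocity $u$. The Lie bracket $B$ takes values in $\ker J$, and we call it the *curvature*. Moving the fitted values around the small triangle $y_\star,\ y_\star+u,\ y_\star+v$ displaces the parameter by about $\frac12B(u,v)$.

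At each point, let $u_1,\dots,u_n$ be orthonormal eigenvectors of $K$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Put
$$B_{ij}=B(u_i,u_j),\qquad\rho_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\ \text{ for (GF)},\qquad\rho_{ij}=0\ \text{ for (MN)}.$$
With all quantities evaluated at $\theta_\star$, define
$$\mathcal V=\operatorname{Tr}[\Sigma(J^\top J)^\dagger],\qquad\mathcal C=\frac12\sum_{i<j}\|B_{ij}\|_\Sigma^2,\qquad\mathcal C'=\frac12\sum_{i<j}\rho_{ij}^2\|B_{ij}\|_\Sigma^2.$$
These do not depend on the choice of eigenbasis. Finally, let
$$\kappa(w)=\frac{\nu(w)^2}{w(2-w)},\qquad g(w)=\frac{w(4-w)}{(2-w)^2}.$$

### 3.1 Risk and optimal mixing

We start from the most favorable initial model, the truth itself.

**Theorem 3.1 (Fine-tuning risk).** *Under Assumption 2.1, let $\theta_0=\theta_\star$ and fix $w_0>0$. For either flow, uniformly over $w\in[w_0,1]$, $\sigma\le1$ and $t\ge1$,*
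$$\mathbb E[R(\theta_t)\wedge1]=\sigma^2c(w)\big(1-(1-w)^{2t}\big)\mathcal V+t\sigma^4\kappa(w)\big(\mathcal C+g(w)\mathcal C'\big)+O\big((\sigma^2+t\sigma^4)^{3/2}\big).\tag{3.1}$$
*In particular, if $\mathcal C>0$, there are $s,\delta>0$ such that $\mathbb ER(\theta_{\lfloor s/\sigma^4\rfloor})\ge\delta$ for all small $\sigma$ and all $w\in[w_0,1]$.*

The first term is the variance found in the linear theory. The second grows linearly in $t$. In linear regression with fixed covariates, such growth occurs only when no real labels are used (Dohmatob et al., 2024; Garg et al., 2025). Here it occurs at every weight. Fresh real noise contributes to it as well, so it persists at $w=1$. Section 4 isolates the part caused by synthetic data.

If $\sigma\to0$ and $t\sigma^2\to s\in(0,\infty)$, then (3.1) divided by $\sigma^2$ converges to
$$L_s(w)=c(w)\mathcal V+s\,\kappa(w)\big(\mathcal C+g(w)\mathcal C'\big).$$

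**Theorem 3.2 (Optimal mixing).** *Suppose $\mathcal V,\mathcal C>0$. Let $w^\circ\approx0.568$ be the root in $(0,1)$ of $2w^3-6w^2+w+1$. Then $L_s$ has a unique minimizer $w^\star(s)$, which is strictly decreasing in $s$. Moreover:*

*(i) $w^\star(s)\to\varphi^{-1}$ as $s\downarrow0$;*

*(ii) $w^\star(s)\to w_\infty\in(1/2,w^\circ]$ as $s\uparrow\infty$;*

*(iii) $w_\infty=w^\circ$ if and only if $\mathcal C'=0$, which always holds for (MN).*

Real labels should therefore still receive more than half of the weight. Since $\kappa(w^\circ)\approx0.319$ and $\kappa(1)=1$, the best mixture slows the degradation under (MN) by a factor of about three relative to using fresh real labels alone.

### 3.2 Long-run behavior

The next result describes the motion behind the second term of (3.1).

**Theorem 3.3 (Diffusion over interpolators).** *Under Assumption 2.1, fix $w\in(0,1]$ and $\theta_0\in\mathcal M$, and put $\tau=\sigma^4\kappa(w)$. As $\sigma\to0$, the process $(\theta_{\lfloor s/\tau\rfloor})_{s\ge0}$ converges weakly, up to its exit from any compact subset of $\mathcal O$, to a diffusion $Z$ on $\mathcal M$ with generator*
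$$\mathcal L\psi=\frac14\sum_{i<j}\big(1+g(w)\rho_{ij}^2\big)D^2\psi[B_{ij},B_{ij}]+D\psi\cdot b.\tag{3.2}$$
*Here $b:\mathcal M\to\mathbb R^p$ is smooth. For (MN), the limit is the Stratonovich diffusion*
$$dZ=\frac1{\sqrt2}\sum_{i<j}B(v_i,v_j)(Z)\circ dW^{ij},\tag{3.3}$$
*where $(v_i)$ is any fixed orthonormal basis of $\mathbb R^n$ and the $W^{ij}$ are independent Brownian motions.*

Equation (3.3) does not contain $w$. Under (MN), the mixing ratio only sets the speed at which one and the same process runs. The next theorem shows that later generations do not repair the damage by returning to $\theta_\star$.

**Theorem 3.4 (No recovery).** *Under Assumption 2.1, suppose $\mathcal C>0$ and fix $w\in(0,1]$. There are a neighborhood $U$ of $\theta_\star$ and a constant $C$ such that, for either flow, every initialization and every $r\in(0,1)$,*
$$\limsup_{\sigma\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb P\big(\theta_t\in U,\ R(\theta_t)\le r^2\big)\le Cr.$$

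In particular, the long-run parameter error stays bounded below as $\sigma\to0$, which is collapse in the sense of He et al. (2025). The theorem also applies at each copy of $\theta_\star$ obtained by permuting neurons. It is local, and does not exclude distant parameters of small risk. Sections 3.3.2 and 3.3.3 give global statements.

**Remark 3.1.** Curvature is necessary for this phenomenon. If $B\equiv0$ near $\theta_\star$, the fields $V_u$ commute, and both flows stay on their integral manifold through $\theta_\star$. Then $\theta_t$ is a fixed smooth function of $F(\theta_t)$ until the fitted values leave a fixed ball, which takes time exponential in $\sigma^{-2}$. This covers linear models and the commuting parametrizations of Li et al. (2022b).

### 3.3 Examples

#### 3.3.1 Multilayer perceptrons

Consider a fully connected network with one or more hidden layers, biases in the hidden layers, and a scalar linear readout. Let the activation $\phi$ be bounded, nonconstant and real analytic, for example $\tanh$.

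**Proposition 3.1.** *Suppose there are $n\ge2$ distinct covariates, the last hidden layer has at least $n+1$ units, and the support of $x_0$ has nonempty interior. Then $F$ is onto, and for Lebesgue-almost every $\theta_\star$ we have $\theta_\star\in\mathcal O$ and $\mathcal C>0$.*

Thus the conclusions of Theorems 3.1 and 3.4 hold generically at every depth.

#### 3.3.2 Two-layer linear networks

Let $f_\theta(x)=W_2W_1x$, with $W_2\in\mathbb R^{m\times m}$, $W_1\in\mathbb R^{m\times d}$ and $m\ge2$. The data follow a linear model with coefficient matrix $\beta\in\mathbb R^{m\times d}$. Let the design $X\in\mathbb R^{N\times d}$ have rank $N<d$. Put $P=X^\dagger X$ and assume $\Sigma_x=\mathbb E[x_0x_0^\top]\succ0$. The long-run risk of the min-$\ell_2$-norm interpolator of Garg et al. (2025), summed over the $m$ responses, is
$$R_{\rm int}=m\sigma^2c(w)\operatorname{Tr}[\Sigma_x(X^\top X)^\dagger]+\|\beta(I-P)\Sigma_x^{1/2}\|_F^2.$$

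**Theorem 3.5 (Complete forgetting).** *Let $\theta_0=(W_2,W_1)$ be deterministic, with $C_0:=W_2^\top W_2-W_1PW_1^\top\succ0$. For either flow, every $\sigma>0$ and every $w\in(0,1]$, the expected risk converges exponentially fast, and*
$$\lim_{t\to\infty}\mathbb ER(\theta_t)\ \ge\ R_{\rm int}+\|C_0^{1/2}W_1(I-P)\Sigma_x^{1/2}\|_F^2.$$
*Moreover, $\mathbb Ef_{\theta_t}(x)\to0$ for every $x$ orthogonal to the covariates.*

The hypothesis holds, and the last term is positive, when $\theta_0$ is a balanced factorization of $\beta$, meaning $W_2^\top W_2=W_1W_1^\top$, and $\beta(I-P)$ has rank $m$. Such a network starts with zero risk. A one-layer model started at $\beta$ would keep risk $O(\sigma^2)$ forever. The two-layer model ends up strictly worse than an interpolator that never had access to the initial model.

Kumar et al. (2022) showed that one round of fine-tuning can distort predictions off the training span. Pashakhanloo and Koulakov (2023) found a rotational diffusion of hidden features under SGD that leaves the function unchanged. Here only the features on the training span rotate, so the readout loses its alignment with all the others. In a symmetric case the entire risk curve is explicit.

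**Proposition 3.2.** *Suppose $XX^\top=dI$, $\Sigma_x=I$, $N\ge m$, $\beta\beta^\top=I$ and $\beta P\beta^\top=\alpha I$ with $\alpha\in(0,1)$. Let $\theta_0=\theta_\star$ be balanced, and put $\tau=\sigma^4\kappa(w)$. For either flow,*
$$\lim_{\sigma\to0}\mathbb ER(\theta_{\lfloor s/\tau\rfloor})=2m(1-\alpha)(1-e^{-\mu s}),\qquad\mu=\frac{m-1}{4d^2(1+\alpha)^2}\Big(N-m+\frac{m(1+\alpha^2)}{(1+\alpha)^4}\Big).$$

The rate $\mu$ is of constant order when $m$, $N$ and $d$ are comparable.

#### 3.3.3 Quadratic networks

Let $f_\theta(x)=\|U_+^\top x\|^2-\|U_-^\top x\|^2$, with $U_\pm\in\mathbb R^{d\times d}$ and $d\ge3$. Let the truth be $x^\top M_\star x$, with $M_\star$ symmetric. This is a linear model in the $d(d+1)/2$ features $xx^\top$.

Take $n=d(d+1)/2-1$ covariates for which the matrices $x_ix_i^\top$ are linearly independent, and let $M_0$ be a unit symmetric matrix orthogonal to all of them. Generation zero is trained on real labels, starting from $U_+=U_-=I$, which represents the zero function.

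**Theorem 3.6 (Unbounded risk).** *Suppose $M_\star M_0\ne M_0M_\star$ and the support of $x_0$ has nonempty interior. Under (MN), for every $w\in(0,1]$ and every $L<\infty$,*
$$\lim_{\sigma\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb P\big(R(\theta_t)\le L\big)=0.$$

Consequently, the long-run average risk tends to infinity as the label noise tends to zero. The min-$\ell_2$-norm interpolator over the same function class has bounded risk.

## 4 Beyond fresh data augmentation

**No fresh real data.** Suppose the real labels are fixed and exact, so that $y_t\equiv y_\star$. At $w=1$, a model started at the truth never moves. Any degradation is therefore caused by the synthetic labels.

**Theorem 4.1.** *In this setting, Theorems 3.1 and 3.3–3.6 hold for $w\in(0,1)$, with $\nu(w)$ replaced by $(1-w)^2$ in $c$ and $\kappa$. Moreover, suppose $\mathcal C>0$ and $\theta_0=\theta_\star$. There are $s,\delta>0$ such that, for every fixed $\sigma>0$ and all $w<1$ sufficiently close to $1$,*
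$$\mathbb ER(\theta_t)\ge\delta\qquad\text{at}\qquad t=\big\lfloor s\,\sigma^{-4}(1-w)^{-4}\big\rfloor.$$

Reducing the synthetic share postpones this error, but $\delta$ stays the same.

**Restarting from a fixed checkpoint.** Return to fresh real labels, and suppose that every generation is fine-tuned from one checkpoint $\bar\theta$ in place of $\theta_{t-1}$. Then $\theta_t=\mathrm{FT}(\bar\theta,F(\theta_t))$. By (2.2), its law converges to that of a single fit with noise variance $\sigma^2c(w)$. For $\bar\theta=\theta_0=\theta_\star$, uniformly in $t$,
$$\mathbb E[R(\theta_t)\wedge1]=\sigma^2c(w)\big(1-(1-w)^{2t}\big)\mathcal V+O(\sigma^3).\tag{4.1}$$
The golden-ratio law is restored for every smooth architecture. Restarting and continuing give identical iterates in linear regression, so the linear theory cannot distinguish them.

## 5 Discussion

Real labels stabilize a model on the covariates where they are observed. Whether this controls predictions elsewhere depends on the curvature of the architecture and on whether parameters are inherited. When the curvature affects test predictions and parameters are inherited, no fixed mixing weight prevents collapse.

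The analysis has limits. The general theorems fix the architecture and take the noise to zero, and their constants are not uniform in the dimension. Theorem 3.5 holds at every noise level but concerns one model class. We also assume smooth activations, Gaussian noise, fixed covariates and exact flows. Finite step sizes or weight decay may add a drift on a faster time scale. Extending (3.1) to the proportional regime, and finding how many new covariates per generation stop the diffusion, remain open.

---

# Supplementary Material

## A Proof of Theorem 3.1, Theorem 3.3, and Theorem 3.4

### A.1 Notations

Put $a=1-w$, $\eta=\sigma\sqrt{\nu(w)}$ and $\tau=\sigma^4\kappa(w)=\eta^4/(1-a^2)$. By (2.2),
$$F(\theta_t)=y_\star+\eta e_t,\qquad e_{t+1}=ae_t+\xi_{t+1},\qquad\xi_t\overset{\text{i.i.d.}}\sim N(0,I_n).\tag{A.1}$$
In this appendix $\eta\le1$. Constants do not depend on $\eta$, $t$ or $w\in[w_0,1]$.

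Vector fields act on functions as derivations, and $\exp(V)$ is the time-one flow of $V$. Let $\Pi$ be the orthogonal projection onto $\ker J$. A field with values in the row space of $J$ is a combination of the $V_u$ with smooth coefficients. For two such fields, the Leibniz rule gives
$$\Pi[Y,Y']=B(JY,JY').\tag{A.2}$$

### A.2 One generation

Write $T(\theta,\delta)=\mathrm{FT}(\theta,F(\theta)+\delta)$.

**Lemma A.1.** *The map $T$ is smooth on a neighborhood of $\mathcal O\times\{0\}$. For smooth $\psi$,*
$$\psi(T(\theta,\delta))=\Big(\psi+V_\delta\psi+\tfrac12V_\delta^2\psi+Q(\delta)\psi\Big)(\theta)+O(|\delta|^3),\qquad Q(\delta)=\frac12\sum_{i<j}\rho_{ij}\delta_i\delta_jB_{ij},$$
*where $\delta_i=\langle\delta,u_i\rangle$.*

*Proof.* Under (MN) the residual at time $s$ is $e^{-s}\delta$. Hence $T(\theta,\delta)=\exp(V_\delta)\theta$, which gives the claim.

For (GF), fix $\bar\theta\in\mathcal O$, put $\bar K=K(\bar\theta)$, and take $0<\lambda<\lambda_{\min}(\bar K)$. The flow and its residual $r$ solve
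$$\theta(s)=\theta(0)+\int_0^sJ(\theta)^\top r\,ds',\qquad r(s)=e^{-\bar Ks}\delta+\int_0^se^{-\bar K(s-s')}\big(\bar K-K(\theta)\big)r\,ds'.$$
Take $\theta(\cdot)$ in $C([0,\infty];\mathbb R^p)$, and $r(\cdot)$ in the space of continuous functions with finite norm $\sup_se^{\lambda s}|r(s)|$. The right sides are smooth maps on these Banach spaces. At the constant solution $(\bar\theta,0)$, their derivative in the unknowns is $(\theta',r')\mapsto(\int_0^\cdot J(\bar\theta)^\top r',0)$, which is nilpotent. By the implicit function theorem, the solution, and hence $\theta(\infty)$, depends smoothly on $(\theta(0),\delta)$.

Now let $\theta(0)=\bar\theta$ and $\gamma=\delta-r$. Then $\dot\theta=V_{\dot\gamma}(\theta)$ and $\dot\gamma(s)=\bar Ke^{-\bar Ks}\delta+O(|\delta|^2e^{-\lambda s})$. Integrating twice,
$$\psi(\theta(\infty))=\psi(\bar\theta)+V_\delta\psi(\bar\theta)+\int_0^\infty V_{\gamma(s)}V_{\dot\gamma(s)}\psi(\bar\theta)\,ds+O(|\delta|^3).$$
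The symmetric part of the integral is $\frac12V_\delta^2\psi$, and its antisymmetric part is $\frac12\int B(\gamma,\dot\gamma)\psi\,ds$. Since
$$\int_0^\infty\gamma_i\dot\gamma_j\,ds=\frac{\lambda_i}{\lambda_i+\lambda_j}\delta_i\delta_j+O(|\delta|^3),$$
the antisymmetric part equals $Q(\delta)\psi+O(|\delta|^3)$. ∎

For $z\in\mathcal M$ and small $u$, set $\Phi(z,u)=\exp(V_u)z$. This map is a diffeomorphism onto an open neighborhood of $\mathcal M$. Its inverse is given by $u=F(\theta)-y_\star$ and $z=\pi(\theta):=\exp(-V_u)\theta$. In these coordinates, refitting from $y_\star+u$ to $y_\star+u'$ sends $z$ to
$$G(z;u,u')=\exp(-V_{u'})\,T\big(\exp(V_u)z,\ u'-u\big).$$
For $z$ in a compact subset of $\mathcal M$, this is defined and smooth when $|u|,|u'|\le r_0$, for some $r_0>0$.

Multiply the second-order expansions of the three maps. The first-order terms cancel, and the three pairwise brackets sum to $B(u,u')$. Therefore
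$$\psi(G(z;u,u'))=\psi(z)+H(u,u')\psi(z)+O\big((|u|+|u'|)^3\big),\qquad H(u,u')=\tfrac12B(u,u')+Q(u'-u).\tag{A.3}$$

### A.3 Averaging over generations

Fix a cutoff $\chi\in C_c^\infty(\mathcal M;[0,1])$, and take $r_0$ for a compact neighborhood of its support. Define a localized chain by
$$z_{t+1}=G\big(z_t;\ \eta\chi(z_t)e_t,\ \eta\chi(z_t)e_{t+1}\big)\quad\text{if }\ \eta|e_t|,\ \eta|e_{t+1}|\le r_0,$$
and $z_{t+1}=z_t$ otherwise. It stays in a compact subset of $\mathcal M$. If $z_0=\theta_0\in\mathcal M$, then $\theta_t=\Phi(z_t,\eta e_t)$ as long as $\chi(z_s)=1$ for $s<t$ and $\eta|e_s|\le r_0$ for $s\le t$.

The next lemma uses the perturbed test function method (Kushner, 1984).

**Lemma A.2.** *There is a diffusion operator $\mathcal L^\chi$ on $\mathcal M$, with smooth compactly supported coefficients, such that the following holds. For each smooth $\psi$ there is a function*
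$$\psi^\eta(z,e)=\psi(z)+\eta^2\psi_2(z,e)+\eta^3\psi_3(z,e)+\eta^4\psi_4(z,e)$$
*satisfying*
$$\Big|\mathbb E\big[\psi^\eta(z_{t+1},e_{t+1})\mid z_t,e_t\big]-\psi^\eta(z_t,e_t)-\tau\mathcal L^\chi\psi(z_t)\Big|\le C\eta^5(1+|e_t|)^5.\tag{A.4}$$
*The $\psi_j$ are polynomials in $e$ of degree at most $4$, with smooth compactly supported coefficients. The functions $\psi_2,\psi_3$ are linear in $D\psi(z)$, and $\psi_4$ is linear in $(D\psi(z),D^2\psi(z))$. In the interior of $\{\chi=1\}$, the operator $\mathcal L^\chi=\mathcal L$ does not depend on $\chi$ and has the form (3.2). For (MN), it equals $\frac14\sum_{i<j}B(v_i,v_j)^2$ there.*

*Proof.* **Construction.** Write $(z,e)$ and $(z',e')$ for consecutive states, and let $E=1+|e|+|e'|$. Taylor's theorem gives
$$\psi(z')-\psi(z)=\sum_{j=2}^4\eta^jP_j(e,e')\psi(z)+O(\eta^5E^5),$$
where $P_j$ is a differential operator, homogeneous of degree $j$ in $(e,e')$. The formula also holds when $\eta|e|$ or $\eta|e'|$ exceeds $r_0$, since every term is then $O(\eta^5E^5)$. By (A.3), $P_2=\chi^2H$, the operator $P_3$ has order one, and the second-order part of $P_4\psi$ is $\frac12D^2\psi[P_2,P_2]$.

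Let $\mathbb E_\infty$ denote expectation for the stationary version of $(e_t)$. For a polynomial $q(e,e')$, put
$$\mathcal Gq(e)=\sum_{k\ge0}\Big(\mathbb E[q(e_k,e_{k+1})\mid e_0=e]-\mathbb E_\infty q\Big).$$
The summands are polynomials in $e$ with coefficients of size $O(a^k)$. So $\mathcal Gq$ is a polynomial of degree at most that of $q$, and
$$\mathbb E\big[q(e,e')+\mathcal Gq(e')\mid e\big]-\mathcal Gq(e)=\mathbb E_\infty q.\tag{A.5}$$

In any fixed orthonormal basis, the coordinates of the stationary process are independent and centered. Each monomial of $H$ involves two distinct coordinates in the basis $(u_i)$, so $\mathbb E_\infty P_2=0$. By parity, $\mathbb E_\infty P_3=0$. Define
$$\psi_2=\mathcal G(P_2\psi),\qquad\psi_3=\mathcal G(P_3\psi),\qquad q_4=P_4\psi+P_2(e,e')\psi_2(\cdot,e'),\qquad\psi_4=\mathcal Gq_4.$$
Applying the Taylor formula to the coefficients of the $\psi_j$ as well, we obtain
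$$\psi^\eta(z',e')-\psi^\eta(z,e')=\eta^2P_2\psi+\eta^3P_3\psi+\eta^4q_4+O(\eta^5E^5).$$
Add $\psi^\eta(z,e')-\psi^\eta(z,e)$, take the conditional expectation and use (A.5). This proves (A.4) with $\mathcal L^\chi\psi=(1-a^2)\mathbb E_\infty q_4$.

**The diffusion matrix.** Fix $z$ and write $H_k=H(e_k,e_{k+1})(z)$. The second-order part of $\mathbb E_\infty q_4$ is $\chi^4$ times
$$\tfrac12\mathbb E_\infty D^2\psi[H_0,H_0]+\sum_{k\ge1}\mathbb E_\infty D^2\psi[H_0,H_k]=\frac12\sum_{k\in\mathbb Z}\mathbb E_\infty D^2\psi[H_0,H_k].$$
In the eigenbasis of $K(z)$, with $\delta_k=e_{k+1}-e_k$,
$$H_k=\frac12\sum_{i<j}\big(\alpha_k^{ij}+\rho_{ij}\beta_k^{ij}\big)B_{ij},\qquad\alpha_k^{ij}=e_{k,i}\xi_{k+1,j}-e_{k,j}\xi_{k+1,i},\qquad\beta_k^{ij}=\delta_{k,i}\delta_{k,j}.$$
Flipping the sign of one coordinate shows that different pairs $(i,j)$ are uncorrelated. Exchanging coordinates $i$ and $j$ shows that $\alpha^{ij}$ and $\beta^{ij}$ are uncorrelated at all lags. The $\alpha_k^{ij}$ are martingale differences with variance $2/(1-a^2)$.

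The sequence $(\delta_{k,i})_k$ has variance $2/(1+a)$, and covariance $-a^{k-1}(1-a)/(1+a)$ at lag $k\ge1$. Hence
$$\sum_{k\in\mathbb Z}\mathbb E_\infty\beta_0^{ij}\beta_k^{ij}=\frac4{(1+a)^2}+\frac{2(1-a)}{(1+a)^3}=\frac{2(3+a)}{(1+a)^3}=\frac{2g(w)}{1-a^2}.$$
This gives (3.2).

**The case (MN).** Here $\mathbb E[H(e,e')\mid e]=\frac12B(e,ae)=0$, so $\psi_2=0$. Also, $G(\cdot;u',u)$ is the inverse of $G(\cdot;u,u')$. Where $\chi=1$, the terms of degree four in their composition give
$$P_4(e,e')+P_4(e',e)=H(e,e')^2.$$
The stationary Gaussian pair $(e,e')$ is exchangeable. Therefore
$$\mathcal L=\tfrac12(1-a^2)\,\mathbb E_\infty H^2=\frac14\sum_{i<j}B(v_i,v_j)^2.\qquad∎$$

Suppose now that $z_0=\theta_0\in\mathcal M$. Then $e_0=0$, and all moments of $e_t$ are bounded uniformly in $t$. Summing (A.4) gives
$$\psi^\eta(z_t,e_t)=\psi^\eta(z_0,0)+\tau\sum_{s<t}\mathcal L^\chi\psi(z_s)+M_t+E_t,\tag{A.6}$$
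where $M$ is a martingale whose increments are $O(\eta^2)$ in $L^4$. Using Burkholder's inequality for the first bound, we have, for $t\ge1$,
$$\mathbb E|M_t-M_s|^4\le C\tau^2(t-s)^2,\qquad\Big\|\max_{s\le t}|E_s|\Big\|_4\le C\eta\tau t,\qquad\mathbb E\max_{s\le t}|\psi^\eta(z_s,e_s)-\psi(z_s)|^4\le C\eta^8t.\tag{A.7}$$

### Proof of Theorem 3.3

The precise assertion is that $\mathbb E\Psi(\theta_{\lfloor\cdot/\tau\rfloor})\to\mathbb E\Psi(Z)$ for every bounded functional $\Psi$ of paths on $[0,S]$ that is uniformly continuous in the supremum norm and vanishes on paths leaving a compact set $\mathcal K\subset\mathcal O$. We may assume $\theta_0\in\mathcal K$. Choose $\chi=1$ on the intersection of $\mathcal M$ with a compact neighborhood of $\mathcal K$ in $\mathcal O$.

For $t\le S/\tau$, the last two bounds in (A.7) tend to zero. Apply (A.6) to the coordinate functions. The first bound and Kolmogorov's criterion show that $z_{\lfloor\cdot/\tau\rfloor}$ is tight, with continuous limit points. The martingales in (A.6) are bounded in $L^4$, so every limit point solves the martingale problem for $\mathcal L^\chi$.

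Extend the coefficients to $\mathbb R^p$ using a tubular neighborhood and a cutoff. A martingale problem with smooth compactly supported coefficients and a nonnegative definite diffusion matrix is well posed (Stroock and Varadhan, 1979, Section 6.3). Thus the localized chain converges, and its limit agrees with $Z$ until it leaves the interior of $\{\chi=1\}$.

Finally, $\max_{t\le S/\tau}\eta|e_t|\to0$ in probability. With probability tending to one, the paths $\theta_t$ and $z_t$ therefore either stay uniformly $o(1)$ apart or both leave $\mathcal K$. This transfers the convergence to $\theta_t$. The operator found for (MN) in Lemma A.2 is the generator of (3.3). ∎

### Proof of Theorem 3.1

Put $\zeta=\eta^2+\tau t$. We prove (3.1) with error $O(\zeta^{3/2})$. We may assume $\tau t\le1$, since otherwise this error dominates all other terms. Take $\chi=1$ near $\theta_\star$.

By (A.6), (A.7) and Doob's inequality,
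$$\mathbb E\max_{s\le t}|z_s-\theta_\star|^4\le C(\tau t)^2.$$
Also $\mathbb P(\max_{s\le t}\eta|e_s|>r_0)\le C\eta^8t$. Hence $\theta_t=\Phi(z_t,\eta e_t)$ outside an event of probability $O(\zeta^2)$. Expanding $\Phi$ and $R$, and using Cauchy–Schwarz on the exceptional event, we get
$$\mathbb E[R(\theta_t)\wedge1]=\mathbb E\big\|z_t-\theta_\star+\eta J(\theta_\star)^\dagger e_t\big\|_\Sigma^2+O(\zeta^{3/2}).$$
We evaluate the three terms of the square.

First, (A.1) gives $\mathbb E\|\eta J^\dagger e_t\|_\Sigma^2=\sigma^2c(w)(1-a^{2t})\mathcal V$.

Second, the matrices $A_t=\mathbb E[(z_t-\theta_\star)e_t^\top]$ satisfy $A_0=0$ and $A_{t+1}=aA_t+O(\eta^2)$. The cross term is therefore $O(\eta^3)$.

Third, take $\psi(z)=\|z-\theta_\star\|_\Sigma^2$ in (A.6). Since $D\psi(\theta_\star)=0$,
$$\mathcal L^\chi\psi(z)=\mathcal C+g(w)\mathcal C'+O(|z-\theta_\star|),\qquad|\psi^\eta-\psi|\le C\big(\eta^2|z-\theta_\star|+\eta^3\big)(1+|e|)^4.$$
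Taking expectations yields $\mathbb E\psi(z_t)=\tau t\,(\mathcal C+g(w)\mathcal C')+O(\zeta^{3/2})$. This proves (3.1).

For the last assertion, note that $\kappa\ge1/4$. Choose $s$ so small that $s\,\mathcal C/4$ dominates the error $O(s^{3/2})$, and then take $\sigma$ small. ∎

### A.4 Occupation measures

Fix $w$. For each $\sigma$, take any vague limit point on $\mathcal O$ of $T^{-1}\sum_{t<T}\mathrm{Law}(\theta_t)$ as $T\to\infty$. Let $\mathfrak m$ be any vague limit point of these measures as $\sigma\to0$. By (A.1), $\mathfrak m$ is a sub-probability measure on $\mathcal M$.

The mass of a compact set is upper semicontinuous under vague convergence. So a bound on $\mathfrak m(\mathcal K)$, valid for all such $\mathfrak m$, also bounds $\limsup_\sigma\limsup_TT^{-1}\sum_{t<T}\mathbb P(\theta_t\in\mathcal K)$ for compact $\mathcal K\subset\mathcal O$.

**Lemma A.3.** *For every nonnegative $\psi\in C_c^\infty(\mathcal M)$, we have $\int\mathcal L\psi\,d\mathfrak m\le0$.*

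*Proof.* Take $\omega\in C_c^\infty(\mathcal M;[0,1])$ equal to one on the support of $\psi$. It suffices to treat $\omega^8(\psi+\delta)$ for $\delta>0$ and then let $\delta\to0$. Rename this function $\psi$. Its first two derivatives are $O(\omega^6)$, so
$$\psi^\eta\ge\delta\omega^8-C\eta^2\omega^6(1+|e|)^4\ge-C'\eta^8(1+|e|)^{16}.\tag{A.8}$$
Choose $\chi=1$ near $\operatorname{supp}\omega$, and let $\mathcal T=\Phi(\operatorname{supp}\omega\times\{|u|\le r_0\})$. Put $Y_t=\psi^\eta(\pi(\theta_t),e_t)$ if $\theta_t\in\mathcal T$, and $Y_t=0$ otherwise.

Suppose $\theta_t\in\mathcal T$. Then $Y_{t+1}$ equals $\psi^\eta$ evaluated after one step of the localized chain from $\pi(\theta_t)$, unless $\eta|e_{t+1}|>r_0$. On that event the discrepancy is at most $C\eta^5(1+|e_{t+1}|)^9$.

Suppose instead $\theta_t\notin\mathcal T$. Then $Y_{t+1}-Y_t=Y_{t+1}$ is bounded below by (A.8), however $\mathrm{FT}$ behaves. Combining the two cases with (A.4),
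$$\mathbb E[Y_{t+1}-Y_t]\ge\tau\,\mathbb E\big[\mathbf 1_{\mathcal T}(\theta_t)\,\mathcal L\psi(\pi(\theta_t))\big]-C\eta^5\,\mathbb E(1+|e_t|)^{16}.$$

Average over $t<T$ and let $T\to\infty$. The left side tends to zero, and the moments of $e_t$ tend to their stationary values. Hence the upper limit of the time average of $\mathbb E[\mathbf 1_{\mathcal T}\,\mathcal L\psi\circ\pi]$ is at most $C\eta$.

Multiply the integrand by a continuous cutoff in $F(\theta)-y_\star$ that equals one near zero and vanishes outside the ball of radius $r_0$. This changes the limiting average by $O(\eta^2)$ and makes the integrand continuous with compact support in $\mathcal O$. Letting $\sigma\to0$ proves the lemma. ∎

### Proof of Theorem 3.4

Since $\mathcal C>0$, one of the functions $x\mapsto(B_{ij}f(x))(\theta_\star)$ is nonzero in $L^2(x_0)$. Let $q$ be its normalization, and put
$$\ell(\theta)=\mathbb E\big\langle f_\theta(x_0)-f_{\theta_\star}(x_0),\,q(x_0)\big\rangle.$$
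Then $\ell^2\le R$. The continuous function $\Gamma=\frac14\sum_{i<j}(1+g\rho_{ij}^2)(B_{ij}\ell)^2$ is bounded below by a positive constant on a closed ball $U\subset\mathcal O$ around $\theta_\star$.

Take a nonnegative $\omega\in C_c^\infty(\mathcal M)$ equal to one on $U\cap\mathcal M$, and let $\psi=\omega\sqrt{r^2+\ell^2}$. The function $\sqrt{r^2+\ell^2}$ and its first derivative in $\ell$ are bounded on $\operatorname{supp}\omega$, uniformly in $r<1$. Therefore
$$\mathcal L\psi\ge\omega\Gamma\frac{r^2}{(r^2+\ell^2)^{3/2}}-C\ge\frac{c_1}r\mathbf 1_{U\cap\{|\ell|\le r\}}-C,$$
with $c_1>0$ and $C$ independent of $r$. Lemma A.3 gives $\mathfrak m(U\cap\{|\ell|\le r\})\le Cr/c_1$. This compact set contains $U\cap\{R\le r^2\}$. ∎

## B Proofs of remaining results

### Proof of Theorem 3.2

We have $(\log\nu)''=8w(1-w)/\nu^2\ge0$. Hence $c$, $\kappa$ and $\tilde\kappa:=\kappa(1+g)=4\nu^2/(w(2-w)^3)$ are strictly log-convex on $(0,1]$. Setting their logarithmic derivatives to zero gives the minimizers $\varphi^{-1}$, $w^\circ$ and $1/2$, respectively.

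Since $|\rho_{ij}|<1$, we have $0\le\mathcal C'<\mathcal C$. The strictly convex function
$$D=\kappa\,(\mathcal C+g\,\mathcal C')=(\mathcal C-\mathcal C')\kappa+\mathcal C'\tilde\kappa$$
is therefore minimized at some $w_\infty\in(1/2,w^\circ]$, with $w_\infty=w^\circ$ exactly when $\mathcal C'=0$.

The minimizer of $L_s=\mathcal Vc+sD$ lies in $(w_\infty,\varphi^{-1})$ and solves $s=-\mathcal Vc'(w)/D'(w)$. On this interval the right side decreases strictly from $\infty$ to $0$. ∎

### Proof of Proposition 3.1

Write $f_\theta(x)=\sum_{j=1}^k\alpha_j\phi(\langle v_j,h(x)\rangle)$, where $h(x)$ is the input to the last hidden layer with a constant $1$ appended. Put $h_i=h(x_i)$. By (A.2), $\mathcal C>0$ at any point of $\mathcal O$ where
$$\Delta(\theta,x)=\big\langle[\nabla F_1,\nabla F_2],\ \Pi\nabla f_\theta(x)\big\rangle$$
is nonzero for some $x$ in the support of $x_0$. The function $\Delta\det K$ extends analytically to all $(\theta,x)$, and the support has nonempty interior. It therefore suffices to find one pair $(\theta,x)$ with $\theta\in\mathcal O$ and $\Delta\ne0$.

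Choose the lower layers so that the $h_i$ are distinct, and so that the range of $h$ lies in an affine subspace $\mathcal E$ and has nonempty interior in it. With one hidden layer this is automatic. Otherwise, keep one nonconstant unit in each lower layer. Give it small incoming weights, generic in the first layer, and a bias at which $\phi'\ne0$.

The vectors $(\phi(\langle v,h_i\rangle))_{i\le n}$ span $\mathbb R^n$ as $v$ varies. Indeed, a linear relation would give $\sum_ic_i\phi(st_i+b)=0$ for all $s,b$, with distinct $t_i$. Differentiating in $s$ at zero gives $\sum_ic_it_i^l=0$ for all $l$, because $\phi$ is not a polynomial. Thus all $c_i$ vanish.

Choose $v_1,\dots,v_{k-1}$ so that the corresponding vectors span $\mathbb R^n$. Then $F$ is onto, and $K\succ0$ for all readout weights. Let $v_k$ have zero weights and a bias $b$ with $\phi(b)\phi'(b)\ne0$. Set $\alpha_k=\alpha$ and all other $\alpha_j=0$.

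At this parameter, every $\nabla f_\theta(x)$ is supported on the coordinates $(\alpha_1,\dots,\alpha_k,v_k)$, and its $v_k$-component is $\alpha\phi'(b)h(x)$. Among these coordinates, $[\nabla F_1,\nabla F_2]=D^2F_2\nabla F_1-D^2F_1\nabla F_2$ has only the $v_k$-component
$$\phi'(b)\big(\phi(b)+\alpha^2\phi''(b)\langle h_1,h_2\rangle\big)(h_2-h_1).$$
With $\lambda(x)=K^{-1}J\nabla f_\theta(x)$, it follows that
$$\Delta=\alpha\,\phi'(b)^2\big(\phi(b)+\alpha^2\phi''(b)\langle h_1,h_2\rangle\big)\Big\langle h_2-h_1,\ h(x)-\sum_i\lambda_i(x)h_i\Big\rangle.$$

At $\alpha=0$, each $\lambda_i(x)$ is a linear combination of the functions $\phi(\langle v_j,h(x)\rangle)$. Suppose the last inner product vanished there for all $x$. The nonconstant affine function $\langle h_2-h_1,\cdot\rangle$ would then agree with a bounded analytic function on an open subset of $\mathcal E$, and hence on all of $\mathcal E$. This is impossible. By continuity, $\Delta\ne0$ for some $x$ and some small $\alpha\ne0$. ∎

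### Proof of Theorem 3.5

**Step 1: the state space.** Rotate the inputs so that $X=[X_0,0]$ with $X_0$ invertible. Write $W_2=W$ and $W_1=[A,A_\perp]$, so that $F=WAX_0^\top$. Both flows keep $A_\perp$ fixed and move $(W,A)$ along the fields
$$Y_\Lambda=(\Lambda A^\top,\ W^\top\Lambda),\qquad\Lambda\in\mathbb R^{m\times N}.$$
These fields preserve $W^\top W-AA^\top$, which is the usual conservation law (Arora et al., 2018). The chain therefore lives on the connected manifold
$$\mathcal S=\big\{\big(O(C_0+AA^\top)^{1/2},A\big):\ A\in\mathbb R^{m\times N},\ O\text{ orthogonal with its initial determinant}\big\}.$$

On $\mathcal S$, the singular values of $W$ are bounded below. Hence $K$ is uniformly positive definite, $\|A\|\le C|F|$ and $\|W\|\le C(1+|F|)$. Along either flow the residual decays exponentially and the trajectory stays bounded, so the flow converges. Running it for a finite time and then applying Lemma A.1 shows that $T$ is smooth on all of $\mathcal S\times\mathbb R^n$.

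A direct computation gives
$$[Y_\Lambda,Y_{\Lambda'}]=\big((\Lambda'\Lambda^\top-\Lambda\Lambda'^\top)W,\ \ A(\Lambda^\top\Lambda'-\Lambda'^\top\Lambda)\big).\tag{B.1}$$
Taking $\Lambda,\Lambda'$ supported on the same column, we see that the brackets span all $(\Omega W,0)$ with $\Omega$ skew-symmetric. The $A$-components of the $Y_\Lambda$ are arbitrary. By (A.2), the fields $V_u$ and $B(u,v)$ thus span every tangent space of $\mathcal S$.

**Step 2: reaching open sets.** By the Chow–Rashevskii theorem, if a family of fields and their brackets span every tangent space of a connected manifold, any two points are joined by finitely many of their integral curves (Montgomery, 2002, Chapter 2). We apply this to the $V_u$. By Lemma A.1, $k$ iterations of $T(\cdot,u/k)$ form an Euler scheme converging to $\exp(V_u)$. So from any point of $\mathcal S$, some finite sequence of label increments leads into any given nonempty open set.

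**Step 3: minorization.** Fix $\theta^\circ\in\mathcal S$. For distinct basis vectors $u,v$ of $\mathbb R^n$, apply the three increments $\epsilon u$, $\epsilon(sv-u)$ and $-\epsilon sv$. As in (A.3), the total displacement is
$$\epsilon^2\Big(\tfrac s2B(u,v)+Q(u)+Q(sv-u)+Q(sv)\Big)+O(\epsilon^3).$$
Starting at $\theta^\circ$, compose these loops over all ordered pairs $(u,v)$, each with its own parameter $s_{uv}$. Then append one free increment $\delta$.

The endpoint is smooth in $(\epsilon,s,\delta)$, so the expansion may be differentiated in $s$. The bilinear form of $Q$ is symmetric, while $B$ is antisymmetric. At $s=0$ and $\delta=0$, the derivative $\partial_{s_{uv}}-\partial_{s_{vu}}$ of the endpoint is therefore $\epsilon^2B(u,v)(\theta^\circ)+O(\epsilon^3)$. The derivatives in $\delta$ give the $V_u$. For small $\epsilon$, the map from the increments to the endpoint is consequently a submersion into $\mathcal S$ at this sequence. Let $k$ be the length of the sequence, and let $\mathsf P$ be the transition kernel of the chain.

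By (A.1), the first $k$ increments have a positive density, jointly continuous in the increments and the starting point. The submersion theorem, with the starting point as a parameter, gives a neighborhood $U$ of $\theta^\circ$ and a nonzero measure $\mathfrak n$ such that $\mathsf P^k(\theta,\cdot)\ge\mathfrak n$ for all $\theta\in U$.

The sequences in Step 2 can be lengthened by zero increments. By continuity and compactness, for each compact subset of $\mathcal S$ there is $k'$ such that $\mathsf P^{k'}(\cdot,U)$ is bounded below by a positive constant on it. On that subset, $\mathsf P^{k'+k}$ dominates a positive multiple of $\mathfrak n$.

**Step 4: ergodicity.** The function $\mathcal W=|F-y_\star|^2$ has compact sublevel sets in $\mathcal S$. For all $l\ge1$, it satisfies $\mathsf P^l\mathcal W\le a^2\mathcal W+n\sigma^2c(w)$.

We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose a kernel satisfies $\mathsf Q\mathcal W\le\gamma\mathcal W+L$ with $\gamma<1$, and dominates a fixed nonzero measure on $\{\mathcal W\le L'\}$ for some $L'>2L/(1-\gamma)$. Then it has a unique invariant law, and expectations of functions bounded by a multiple of $1+\mathcal W$ converge exponentially fast.

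By Step 3, this applies to a power of $\mathsf P$, and the conclusion passes to $\mathsf P$. By Step 1, both $R$ and the entries of $W$ are bounded by a multiple of $1+\mathcal W$.

**Step 5: symmetry.** Let $E$ have determinant one and be diagonal, with entries $\pm1$, in a fixed eigenbasis of $C_0$. The isometry $(W,A)\mapsto(WE,EA)$ preserves $F$ and $\mathcal S$, so it commutes with both flows. It therefore preserves the unique invariant law. For $m\ge2$ these matrices $E$ average to zero. Thus $\mathbb E[W\mid F]=0$ in the stationary state, which proves the last assertion of the theorem.

In the original coordinates, with $e$ arranged as an $m\times N$ matrix,
$$W_2W_1-\beta=\eta\,e\,X^{\dagger\top}-\beta(I-P)+W_2W_1(I-P),$$
and $W_1(I-P)$ keeps its initial value. In the stationary state $\mathbb Ee=0$ and $\mathbb E[W_2\mid e]=0$, so all cross terms in the risk vanish. Hence
$$\lim_{t\to\infty}\mathbb ER(\theta_t)=R_{\rm int}+\mathbb E\|W_2W_1(I-P)\Sigma_x^{1/2}\|_F^2.$$
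The stated bound follows from $W_2^\top W_2\succeq C_0$. ∎

### Proof of Proposition 3.2

Balancedness and $\beta\beta^\top=I$ force $W_2$ to be orthogonal. After rotations, $\theta_\star$ has $W=I$ and $A=A_\star=\sqrt\alpha\,[I,0]$, and $C_0=(1-\alpha)I$.

On $\mathcal M\cap\mathcal S$ we have $W^\top W=(1-\alpha)I+\alpha(W^\top W)^{-1}$, which forces $W^\top W=I$. Therefore
$$\mathcal M\cap\mathcal S=\{(W,W^\top A_\star):W\in SO(m)\},$$
and on this compact set $R=2(1-\alpha)(m-\operatorname{Tr}W)$. The limiting diffusion stays in this set, because the chain stays in $\mathcal S$.

The dynamics are invariant under $(W,A)\mapsto(WE,E^\top A)$ for $E\in SO(m)$. Hence $\mathcal LW=DW$ for a constant matrix $D$. Their law is also invariant under $(W,A)\mapsto(OWO^\top,\ OA\operatorname{diag}(O^\top,I))$ for $O\in O(m)$, since this isometry fixes $\theta_\star$ and acts orthogonally on the labels. So $D=-\mu I$ for a scalar $\mu$.

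At $\theta_\star$, the matrix units $E_{rj}\in\mathbb R^{m\times N}$ are eigenvectors of $K$. The eigenvalues are $dk_j$, where $k_j=1+\alpha$ for $j\le m$ and $k_j=1$ otherwise. By (A.2) and (B.1), for $\Lambda=E_{rj}$ and $\Lambda'=E_{r'j'}$ we have $B(\Lambda,\Lambda')=(\Theta,-\Theta A_\star)$, where
$$\Theta=\frac{(\Lambda'\Lambda^\top-\Lambda\Lambda'^\top)-A_\star(\Lambda^\top\Lambda'-\Lambda'^\top\Lambda)A_\star^\top}{d\,k_jk_{j'}(1+\alpha)}.$$
The numerator has squared norm $2$ if $j=j'$ and $r\ne r'$. It has squared norm $2\alpha^2$ if $r=r'$ and $j,j'$ are distinct and at most $m$. Otherwise it vanishes. In both nonzero cases $k_j=k_{j'}$, so the corresponding $\rho$ is zero.

Since $\|W\|_F^2$ is constant on $\mathcal M\cap\mathcal S$, (3.2) gives $0=-2m\mu+\frac12\sum\|\Theta\|_F^2$, with the sum over unordered pairs. Counting the pairs,
$$\sum\|\Theta\|_F^2=\frac{m(m-1)}{d^2(1+\alpha)^2}\Big(N-m+\frac{m(1+\alpha^2)}{(1+\alpha)^4}\Big).$$
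This is the stated value of $\mu$, and $\mathbb E\operatorname{Tr}W(Z_s)=me^{-\mu s}$. Theorem 3.3 completes the proof, since $R\le C(1+\mathcal W)$ gives uniform integrability. ∎

### Proof of Theorem 3.6

Let $\mathcal A=\operatorname{span}\{x_ix_i^\top\}$, the orthogonal complement of $M_0$ among symmetric matrices. Put $M=U_+U_+^\top-U_-U_-^\top$. The flow moves along the fields $Y_\Lambda=(\Lambda U_+,-\Lambda U_-)$ with $\Lambda\in\mathcal A$, and these preserve $\mathcal S=\{U_-^\top U_+=I\}$.

On $\mathcal S$, with $P_+=U_+U_+^\top$, we have $M=P_+-P_+^{-1}$ and
$$Y_\Lambda M=\mathsf K_M\Lambda:=\Lambda S+S\Lambda,\qquad S=P_++P_+^{-1}=(M^2+4I)^{1/2}\succeq2I.$$
Thus $K$ is uniformly positive definite on $\mathcal S$, and at each point $V_u=Y_\Lambda$ with $\|\Lambda\|\le C|u|$. Along (MN), the matrix $\Lambda$ decays exponentially. The flow therefore converges, and the chain stays in $\mathcal S$. The map $M$ is proper on $\mathcal S$, and its level sets are the orbits of the isometries $U_\pm\mapsto U_\pm O$, $O\in O(d)$.

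On $\mathcal M$, write $M=M_\star+\varrho M_0$. By the symmetry just noted, on $\mathcal M\cap\mathcal S$ each $B(v_i,v_j)\varrho$ is a smooth function $b_{ij}(\varrho)$. On functions of $\varrho$, Lemma A.2 gives
$$\mathcal L=\frac14\sum_{i<j}(b_{ij}\partial_\varrho)^2=\bar b^{\,2}\partial_\varrho^2+\tfrac12(\bar b^{\,2})'\partial_\varrho,\qquad\bar b^{\,2}=\frac14\sum_{i<j}b_{ij}^2.$$
We claim that $0<\bar b(\varrho)\le C(1+|\varrho|)$.

At a given point, write $V_u=Y_\Lambda$ and $V_v=Y_{\Lambda'}$, and let $\Omega=\Lambda'\Lambda-\Lambda\Lambda'$. The bracket $[Y_\Lambda,Y_{\Lambda'}]$ moves $M$ with velocity $\Omega M-M\Omega$. By (A.2),
$$(B(u,v)\varrho)\,M_0=\Omega M-M\Omega-\mathsf K_M\Lambda''\quad\text{for some }\Lambda''\in\mathcal A.$$
Pairing with $N_0=\mathsf K_M^{-1}M_0$ removes the last term, and yields
$$B(u,v)\varrho=\frac{\operatorname{Tr}[\Omega(MN_0-N_0M)]}{\langle N_0,M_0\rangle}.$$
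The denominator is at least $1/(2\|S\|_{\rm op})\ge1/(C(1+|\varrho|))$. In an eigenbasis of $M$, with eigenvalues $m_i$ and $s_i=\sqrt{m_i^2+4}$,
$$(MN_0-N_0M)_{ij}=\frac{m_i-m_j}{s_i+s_j}(M_0)_{ij}.$$
This skew-symmetric matrix is bounded, which proves the upper bound. It is nonzero, because $MM_0-M_0M=M_\star M_0-M_0M_\star\ne0$.

For positivity, it remains to show that the matrices $\Omega$ span all skew-symmetric matrices. Suppose a skew-symmetric $\Omega_0\ne0$ were orthogonal to all of them. Then the alternating form $\langle\Omega_0\Lambda-\Lambda\Omega_0,\Lambda'\rangle$ on symmetric matrices would vanish on the hyperplane $\mathcal A$, and so have rank at most two. But $d\ge3$, so $\Omega_0$ has eigenvalues $\pm\mathrm i\omega\ne0$ and a third eigenvalue $\mathrm i\omega'$. The map $\Lambda\mapsto\Omega_0\Lambda-\Lambda\Omega_0$ then has the eigenvalues $\pm2\mathrm i\omega$ and $\mathrm i(\omega'\pm\omega)$, counted with multiplicity. At least three of these are nonzero. This contradiction proves the claim.

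By the claim, $\zeta=\int_0^\varrho dr/\bar b(r)$ is a diffeomorphism of $\mathbb R$, and $\mathcal L=\partial_\zeta^2$. Let $\psi_k(\zeta)=\sqrt{1+\zeta^2}\,\chi(\zeta/k)$, where $\chi$ is a nonnegative smooth bump equal to one near zero. Multiplying by a cutoff extends $\psi_k$ to a nonnegative element of $C_c^\infty(\mathcal M)$ without changing it near $\mathcal M\cap\mathcal S$.

The measure $\mathfrak m$ of Section A.4 is carried by $\mathcal M\cap\mathcal S$, so Lemma A.3 gives $\int\psi_k''\,d\mathfrak m\le0$. As $k\to\infty$, $\psi_k''$ converges boundedly to $(1+\zeta^2)^{-3/2}>0$. Hence $\mathfrak m=0$.

Finally, $R$ is a positive definite quadratic form in $M-M_\star$. So $\mathcal S\cap\{R\le L\}$ is a compact subset of $\mathcal O$, and the theorem follows. ∎

## C Details of Section 4

### C.1 Fixed real labels

*Proof of Theorem 4.1.* With $y_t\equiv y_\star$, recursion (A.1) holds with $\eta=\sigma(1-w)$. The preceding proofs use the labels only through (A.1), which gives the first assertion. In the last sentence of Theorem 3.1, the constants $s,\delta$ may now depend on $w$.

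For the second assertion, the proof of Theorem 3.1 gives, uniformly over $w\ge1/2$ and $\eta\le1$,
$$\mathbb ER(\theta_t)\ge t\eta^4\mathcal C-C(\eta^2+t\eta^4)^{3/2}.$$
Choose $s$ with $Cs^{3/2}\le s\,\mathcal C/2$, and put $\delta=s\,\mathcal C/4$. At $t=\lfloor s/\eta^4\rfloor$, the right side exceeds $\delta$ once $\eta$ is small. For fixed $\sigma$, this holds whenever $w$ is close enough to one. ∎

### C.2 Restarting

With $\bar\theta=\theta_0=\theta_\star$, we have $\theta_t=T(\theta_\star,\eta e_t)$. On the event $\eta|e_t|\le r_0$, Lemma A.1 gives
$$R(\theta_t)\wedge1=\eta^2\|J(\theta_\star)^\dagger e_t\|_\Sigma^2+O(\eta^3|e_t|^3).$$
Off this event the same estimate holds trivially. Taking expectations proves (4.1). ∎
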